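# The maximal breakdown point of distribution-free confidence regions in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many outliers a regression equivariant confidence region can resist if its coverage must hold, given the design, for all independent errors with median zero. Let $d$ be the least number of fitted values on which two distinct coefficient vectors can differ, so that $d=n-p+1$ for designs in general position. The best coverage that can be guaranteed by a region resisting $m$ outliers is exactly $P[m<\mathrm{Binomial}(d,1/2)<d-m]$. This holds for every sample size, dimension and design of full rank, with or without leverage outliers. One explicit region attains the bound, and it also attains the corresponding exact bounds under asymmetric contamination. For fixed $p$ and designs in general position, the maximal breakdown point agrees up to $O(1/n)$ with Singh's value for the ordinary bootstrap. For such designs and symmetric errors, we also construct an interval with finite-sample coverage and maximal breakdown point. For fixed $p$ and under regularity conditions, it is asymptotically equivalent to the usual interval based on an MM-estimate.

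*Key words and phrases.* Regression, breakdown point, confidence regions, bootstrap, sign test.

## 1. Introduction

The number of outliers that a regression estimate can resist is known exactly. Let $d$ be the least number of fitted values on which two distinct coefficient vectors can differ. An equivariant estimate can stay bounded under $\lfloor (d-1)/2\rfloor$ outliers, and under no more [Rousseeuw (1984), Davies (1993), Müller (1995), Mili and Coakley (1996), Davies and Gather (2005)].

Less is known about the confidence statements that accompany these estimates. Singh (1998) found that bootstrap quantiles break down well before the estimate does, and proposed a remedy for the location model. This was one of the reasons that led Salibian-Barrera and Zamar (2002) to their fast bootstrap for MM-estimates of regression [Yohai (1987)], for which they report quantile breakdown points close to $1/2$. Both papers take the breakdown point of the estimate as the target, and both justify coverage by a limit theorem at a fixed distribution.

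We ask how many outliers a confidence region can resist if its coverage has to hold whatever the error distributions may be. In the location model the interval obtained from the sign test is the natural candidate. Regression presents three further difficulties:

- *Competing fits.* Many hyperplanes may pass by chance close to most of the data. A union bound over them gives a result that deteriorates with the dimension $p$.
- *Signs are not enough.* Regions that use only the signs of the residuals lose a fixed proportion of the attainable resistance when $p$ is proportional to $n$ (Proposition 1).
- *Leverage and asymmetry.* Outliers can make the design nearly singular, and they can fall on one side of the true hyperplane.

Our main result is an exact answer. Suppose that the errors are independent with median zero, that each is replaced by an arbitrary gross error with probability $\epsilon$, and that $\ell$ observations are then altered at will. An equivariant region can have coverage $1-\alpha$ in all these situations, and stay bounded under $m$ outliers, if and only if

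$$
P\Big[\ell+m<\mathrm{Binomial}\Big(d,\frac{1-\epsilon}{2}\Big)<d-\ell-m\Big]\ge 1-\alpha .
\tag{1.1}
$$

In this respect every linear model behaves exactly like a location model with $d$ observations. The competing fits cost nothing. The proof reveals the errors in increasing order of their spread and compares the best wrong fit with a reflected random walk.

For $\epsilon=\ell=0$, fixed $p$ and designs in general position, (1.1) gives the maximal breakdown point $1/2-z_{\alpha/2}/(2\sqrt n)+O(1/n)$, where $z_t$ is the upper $t$ quantile of the standard normal distribution. Singh's formula for the ordinary bootstrap has the same expansion. The loss he observed is therefore the price of distribution-free coverage. Under symmetric errors, we show that the optimum can be reached without any asymptotic increase in length.

The closest earlier results concern location. The resistance of tests was studied by Ylvisaker (1977), He, Simpson and Portnoy (1990) and Coakley and Hettmansperger (1994). Yohai and Zamar (2004) obtained the probability in (1.1), with $d=n$ and $\ell=0$, as the minimal coverage of the sign-test interval over a contamination neighborhood. The location case with $m=\ell=\epsilon=0$ is treated in the preprint *How many observations does a confidence interval need?* The double requirement of coverage and bounded length under contamination appears, in asymptotic form, in Adrover, Salibian-Barrera and Zamar (2004).

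Finite-sample inference in regression has been based on residual signs [Chernozhukov, Hansen and Jansson (2009), Coudin and Dufour (2009)], on symmetry [Hartigan (1970), Csáji, Campi and Weyer (2015)] and on exchangeability [Lei and Bickel (2021), Guan (2023), Hilbert, MacEachern and Zhang (2025)]. To our knowledge, the maximal breakdown point of such regions has not been determined.

Section 2 gives the definitions and Section 3 constructs the optimal region. Section 4 states the main results, and Section 5 illustrates them. Section 6 presents the efficient interval. Section 7 discusses limitations. The proofs are in the Appendix.

## 2. Definitions and notation

Consider the model

$$
y_i=x_i'\beta_0+e_i,\qquad i=1,\dots,n,
\tag{2.1}
$$

and let $X$ be the $n\times p$ matrix with rows $x_i'$. Unless stated otherwise, probabilities are conditional on $X$. Put

$$
d(X)=\min_{\delta\ne0}\#\{i:x_i'\delta\ne0\}.
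$$

The design is in *general position* if any $p$ rows are linearly independent. In that case $d(X)=n-p+1$.

For $0\le\epsilon<1$, let $\mathcal E_\epsilon$ be the class of distributions of independent errors with

$$
P(e_i\le0)\ge\frac{1-\epsilon}2,\qquad P(e_i\ge0)\ge\frac{1-\epsilon}2 .
\tag{2.2}
$$

The errors need not be identically distributed. The class includes $e_i\sim(1-\epsilon)F_i+\epsilon F_i^*$, where $F_i$ has median zero and $F_i^*$ is arbitrary.

A *region* assigns a set $C(X,y)\subset\mathbb R^p$ to each dataset, in such a way that the events $\{\beta\in C\}$ are measurable. It is *regression equivariant* if $C(X,y+Xb)=C(X,y)+b$ for all $b$. We identify an interval $I$ for $c'\beta_0$ with the region $\{\beta:c'\beta\in I\}$.

**Definition 1 (Guaranteed coverage).** The guaranteed coverage $\gamma_{\epsilon,\ell}(C,X)$ is the infimum of $P[\beta_0\in C(\tilde X,\tilde y)]$. The infimum runs over $\beta_0$, over error distributions in $\mathcal E_\epsilon$, and over all rules that produce $(\tilde X,\tilde y)$ by replacing at most $\ell$ observations of (2.1). The rules may depend on the data and may be randomized.

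**Definition 2 (Resistance).** A region *resists $m$ outliers* at $(X,y)$ if the union of the sets $C(\tilde X,\tilde y)$, over all datasets that differ from $(X,y)$ in at most $m$ observations, is bounded. For an interval we require the union of the intervals to be bounded. If only the $y_i$ may be changed, we speak of *response outliers*. The breakdown point is $(m+1)/n$, where $m$ is the largest number of outliers resisted.

Finally, write

$$
\Gamma(d,k,\epsilon)=P[k<B<d-k],\qquad B\sim\mathrm{Binomial}\big(d,(1-\epsilon)/2\big).
$$

## 3. The optimal region

Fix integers $0\le m<d\le n-p+1$ and set $\nu=n-d+1$. Then $d(X)\ge d$ means that any $\nu$ rows of $X$ have rank $p$.

For $r\in\mathbb R^n$ and a set $G$ of at least $\nu$ indices, define

$$
\begin{aligned}
\mu_G(r)&=\text{the $\nu$th smallest of the values } |r_i|,\ i\in G,\\
\omega_G(r)&=\min_\delta\max_{i\in G}|r_i-x_i'\delta|,\\
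\kappa_G&=\inf\Big\{\kappa\ge1:\ \max_{i\in G}|x_i'\delta|\le\kappa\,\mu_G(X\delta)\text{ for all }\delta\Big\},
\end{aligned}
$$

with $\inf\emptyset=\infty$. Thus $\mu_G$ measures the size of the residuals, $\omega_G$ measures what remains after refitting them, and $\kappa_G$ is a condition number of the design on $G$.

We say that $G$ is *aligned* for $r$ if

$$
\kappa_G<\infty\qquad\text{and}\qquad \mu_G(r)>2(1+\kappa_G)\,\omega_G(r).
\tag{3.1}
$$

The residuals in an aligned set lie close to a hyperplane other than zero. We reject a candidate $\beta$ when all but $m$ of its residuals are aligned:

$$
C_m(X,y)=\{\beta:\ \text{no set of $n-m$ indices is aligned for } y-X\beta\}.
\tag{3.2}
$$

This region is regression, scale and affine equivariant. Its only tuning constants are $d$ and $m$.

Removing indices from $G$ cannot decrease $\mu_G$, and cannot increase $\omega_G$ or $\kappa_G$. We adopt the convention that sets with fewer than $\nu$ indices are aligned. Then **every subset of an aligned set is aligned**.

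## 4. Robustness properties

**Theorem 1 (Resistance and coverage of $C_m$).** *Let $0\le m<d\le n-p+1$.*

(a) *The region $C_m$ resists $m$ outliers at every dataset with $d(X)\ge d$. More precisely, let $\kappa$ and $\omega$ be the values of $\kappa_G$ and $\omega_G(y)$ for the whole original dataset, and let $b$ attain $\omega$. After any $m$ replacements, every $\beta\in C_m$ satisfies*

$$
\max_i|x_i'(\beta-b)|\le\kappa(3+2\kappa)\,\omega ,
\tag{4.1}
$$

*where the $x_i$ are the original design points.*

(b) *For every design $X$, every $0\le\epsilon<1$ and every $\ell\ge0$,*

$$
\gamma_{\epsilon,\ell}(C_m,X)\ge\Gamma(d,\ell+m,\epsilon).
$$

No equivariant region can do better, even if much less is asked of it.

**Theorem 2 (Upper bound).** *Let $c'\delta\neq0$, and suppose that $X\delta$ has exactly $d\ge1$ nonzero coordinates. Let $C$ be regression equivariant, and suppose that its projection $c'C$ resists $m$ response outliers at $(X,y)$ for almost every $y$. Then*

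$$
\gamma_{\epsilon,\ell}(C,X)\le\Gamma(d,\ell+m,\epsilon).
$$

*The bound still holds if the $\ell$ replacements affect only responses and the errors are restricted to $(1-\epsilon)F_i+\epsilon F_i^*$, where $F_i$ is symmetric and both components have densities.*

**Corollary 1 (Maximal breakdown point).** *Let $X$ have full rank, $d=d(X)$ and $0<\alpha<1$. A regression equivariant region with $\gamma_{\epsilon,\ell}(C,X)\ge1-\alpha$ that resists $m$ outliers at $(X,y)$ for all $y$ exists if and only if* (1.1) *holds. The criterion is the same for response outliers. For designs in general position it also applies to intervals for any $c'\beta_0$ with $c\ne0$, and a single procedure serves all these designs.*

Let $m^*(d,\alpha)$ be the largest $m$ with $\Gamma(d,m,0)\ge1-\alpha$. It is the critical value of the two-sided sign test with $d$ observations. For $\epsilon=\ell=0$ and fixed $\alpha$, the Berry–Esseen theorem gives the maximal breakdown point

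$$
\frac{m^*(d,\alpha)+1}{n}=\frac{d-z_{\alpha/2}\sqrt d}{2n}+O\Big(\frac1n\Big).
\tag{4.2}
$$

Assuming symmetric errors instead of median zero does not increase it.

**Remark 1.** Let $p$ be fixed and the design in general position. For an estimate with breakdown point $\epsilon^*=1/2-O(1/n)$, Singh's formula for the bootstrap quantile of order $\alpha/2$ gives

$$
\inf\big\{t:P[\mathrm{Binomial}(n,t)\ge\epsilon^*n]\ge\alpha/2\big\}
=\frac12-\frac{z_{\alpha/2}}{2\sqrt n}+O\Big(\frac1n\Big).
$$

This agrees with (4.2). By Theorem 2, any equivariant interval with breakdown point $1/2-o(n^{-1/2})$ has guaranteed coverage tending to zero, even for symmetric errors. This is compatible with consistency at each fixed distribution.

**Remark 2.** If $p/n\to\rho<1$ and $\ell/n\to\lambda$ with designs in general position, the maximal breakdown point tends to $(1-\rho)(1-\epsilon)/2-\lambda$, whenever this is positive. In particular, let $\epsilon=0$ and ask for both coverage and boundedness under the same number of replacements. The largest attainable proportion then tends to $(1-\rho)/4$.

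The same region is optimal for regression quantiles.

**Corollary 2 (Regression quantiles).** *Let $X$ be in general position and include an intercept, and let $0<\tau<1$. Require coverage for all independent errors with $P(e_i<0)\le\tau\le P(e_i\le0)$. Among regression equivariant regions that resist $m$ outliers for all $y$, the largest guaranteed coverage is*

$$
P[m<\mathrm{Binomial}(d,\tau)<d-m],\qquad d=n-p+1 .
$$

Although (2.2) restricts only the signs of the errors, an optimal region must in general use the sizes of the residuals.

**Proposition 1 (Regions based on signs).** *Let $X$ be in general position and let $C=\{\beta:\operatorname{sign}(y-X\beta)\in\mathcal A\}$, where $\mathcal A$ may depend on $X$. If $\gamma_{0,0}(C,X)\ge1-\alpha$ and $C$ resists $m$ response outliers at some $(X,y)$, then*

$$
P[\mathrm{Binomial}(n,1/2)\le m+p-1]\le\alpha .
$$

When $p/n\to\rho$, the limiting breakdown point of such regions is thus at most $\max(1/2-\rho,0)$, against the optimum $(1-\rho)/2$. This applies to regions based on regression depth [Rousseeuw and Hubert (1999)].

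**Remark 3.** The region $C_m$ may be empty. One can adjoin any equivariant estimate that resists $m$ outliers without losing coverage or resistance. For response outliers and $2m<d=d(X)$ there is a simpler alternative. Let $\hat\beta$ minimize the $(n-m)$th smallest absolute residual, and let $\hat\omega$ be the minimum. The argument for (4.1) shows that the polytope

$$
\big\{\beta:\ \max_i|x_i'(\beta-\hat\beta)|\le\kappa(3+2\kappa)\hat\omega\big\}
$$

contains $C_m$. It resists $m$ response outliers because $\hat\beta$ and $\hat\omega$ do.

## 5. Examples

**5.1. Designs in general position.** Table 1 compares (4.2), computed exactly, with the values reported in Table 3 of Salibian-Barrera and Zamar (2002) for the quantile of order 0.025. Neither bootstrap comes with a finite-sample guarantee of coverage.

*Table 1. Breakdown points of 95% confidence intervals*

| $p$ | $n$ | Maximum with guaranteed coverage | Ordinary bootstrap (reported) | Fast bootstrap (reported) |
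|---|---|---|---|---|
| 1 | 30 | 0.333 | 0.343 | 0.500 |
| 2 | 20 | 0.250 | 0.272 | 0.500 |
| 5 | 20 | 0.200 | 0.154 | 0.500 |
| 5 | 30 | 0.267 | 0.226 | 0.500 |
| 10 | 20 | 0.100 | 0.012 | 0.315 |
| 10 | 50 | 0.280 | 0.212 | 0.500 |
| 10 | 100 | 0.360 | 0.322 | 0.500 |

The verbal test score example in that paper has $n=20$ and $p=6$. At these dimensions an estimate can resist seven outliers and a distribution-free 95% region can resist three. By Proposition 1, a region based on signs cannot resist even one.

Taking $m=0$ shows that bounded, equivariant, distribution-free 95% regions exist exactly when $n\ge p+5$.

**5.2. One coefficient in a degenerate design.** One might expect (1.1) to hold for a single parameter $c'\beta_0$ in any design, with $d$ replaced by the least number of nonzero coordinates of $X\delta$ subject to $c'\delta\ne0$. This is false.

Let $N\ge2m\ge2$ and $\mathcal S=\{s\in\{-1,1\}^N:\sum_i s_i\ge m\}$. Introduce one coefficient $\beta_s$ for each $s\in\mathcal S$. The first $N$ observations have fitted values $\sum_s\beta_ss_i$. For each $s$, there are $m$ further observations with fitted value $\beta_s$. The parameter of interest is $\theta=\sum_s\beta_s$.

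If $\theta\ne0$, at least $3m$ fitted values are nonzero. This is clear when one coefficient, or at least three, are nonzero. When exactly two are nonzero, the corresponding sign vectors agree in at least $m$ positions, and the fitted values there equal $\pm\theta$.

Now let $\beta_0=0$. Let the first $N$ errors be $ts_i$, with independent fair signs, and let the other errors be zero. When $|\sum_i s_i|\ge m$, the data differ in $m$ responses from an exact fit with $\theta=\pm t$. An equivariant interval that resists $m$ outliers for all $y$ excludes zero on this event once $t$ is large. Its guaranteed coverage is at most $P(|\sum_i s_i|<m)$, which tends to zero as $N\to\infty$. In contrast, $\Gamma(3m,m,0)$ is close to one for large $m$.

## 6. Asymptotic properties

The region $C_m$ can be very wide. For symmetric errors we now use it only for very distant candidates, and test the others by resampling a linearized MM-equation. Linearizing in order to avoid refitting is the idea of the fast bootstrap. We use random signs to make the test exact, and localize the nuisance coefficients with a preliminary test, in the manner of Berger and Boos (1994).

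Take $d=n-p+1$, $m=m^*(d,\alpha)\ge0$ and $c\neq0$. Let $\psi$ be odd and compactly supported, with a Lipschitz derivative. Let $\rho_0$ be even, Lipschitz and nondecreasing on $[0,\infty)$, with $\rho_0(0)=0$ and $\sup\rho_0=1$. Tukey's bisquare functions qualify. For a fixed $b_0\in(0,1)$, put

$$
\sigma(r)=\inf\Big\{t>0:\frac1n\sum_i\rho_0(r_i/t)\le b_0\Big\},
$$

$$
S(r)=\sum_i\psi\Big(\frac{r_i}{\sigma(r)}\Big)x_i,\qquad
A(r)=\frac1{\sigma(r)}\sum_i\psi'\Big(\frac{r_i}{\sigma(r)}\Big)x_ix_i' .
$$

Let $L(r)=c'A(r)^{-1}S(r)$, with $L(r)=0$ if this is undefined. Define

$$
U(r)=\max_u\sum_i\operatorname{sign}(r_i)\operatorname{sign}(x_i'u),\qquad
T(r)=\begin{cases}|L(r)|,&U(r)\le\sqrt n\log n,\\ \infty,&\text{otherwise.}\end{cases}
$$

Write $s\circ r$ for the coordinatewise product. Call $r$ *exceptional* if there are $s\in\{-1,1\}^n$ and a set $G$ of $n-m$ indices such that

$$
\kappa_G<\infty,\qquad\mu_G(r)>3^n(1+\kappa_G)\,\omega_G(s\circ r).
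\tag{6.1}
$$

This property depends on $r$ only through the values $|r_i|$.

Given $\beta$, let $r=y-X\beta$. If $r$ is exceptional, accept $\beta$ when $\beta\in C_m$. Otherwise, accept $\beta$ when

$$
P^*[T(s\circ r)\ge T(r)]>\alpha,
\tag{6.2}
$$

where $s$ is uniform on $\{-1,1\}^n$ under $P^*$. Let $I_n$ be the convex hull of the values $c'\beta$ over all accepted $\beta$.

The asymptotic statements use the following conditions, with $p$ and $\alpha$ fixed.

- **A1.** The pairs $(x_i,e_i)$ are i.i.d. Given $x$, the error has a symmetric density. This density is at most $K_0$ everywhere and at least $k_0$ on $[-k_0,k_0]$, for positive constants $k_0,K_0$.
- **A2.** $E\|x\|^3<\infty$. For some $a>0$, $E|e|^a<\infty$ and $P(|x'u|\le t)\le K_0t^a$ for all unit vectors $u$ and all $t>0$.
- **A3.** The equation $E\rho_0(e/\sigma)=b_0$ has a unique solution $\sigma_0$. The matrix $A_0=\sigma_0^{-1}E[\psi'(e/\sigma_0)xx']$ is invertible, and $v^2=E[(c'A_0^{-1}x)^2\psi^2(e/\sigma_0)]>0$.

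**Theorem 3 (An efficient interval with maximal breakdown point).** *The interval $I_n$ is regression equivariant and has the following properties.*

(a) *Its coverage is at least $1-\alpha$ for every design and all independent errors that are symmetric about zero.*

(b) *It resists $m^*(n-p+1,\alpha)$ outliers at every dataset whose design is in general position.*

(c) *Assume* A1 *and* A2. *For each $\eta<1/2$ there is a constant $K$ such that the following holds with probability tending to one. After any replacement of any $k\le\eta n$ observations, every accepted $\beta$ satisfies*

$$
\|\beta-\beta_0\|\le K\Big(\frac kn+\frac{\log n}{\sqrt n}\Big).
$$

(d) *Under* A1–A3, *without replacements, $I_n$ is nonempty with probability tending to one, and its endpoints are*

$$
c'\tilde\beta_n\pm\frac{z_{\alpha/2}\,v}{\sqrt n}+o_P(n^{-1/2}),\qquad
\tilde\beta_n=\beta_0+\frac1n\sum_iA_0^{-1}\psi(e_i/\sigma_0)x_i .
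$$

By Theorem 2, no equivariant interval satisfying (a) can improve on (b). When the S- and MM-estimates are consistent for $\beta_0$, the vector $\tilde\beta_n$ is the linear expansion of the MM-estimate. In that case $I_n$ agrees to first order with the interval from any consistent bootstrap of that estimate.

## 7. Some concluding remarks

An equivariant regression estimate can be as resistant as the median of $d$ observations. We have shown that a distribution-free confidence region can be exactly as resistant as the sign-test interval based on $d$ observations.

The exact formula concerns errors that need not be identically distributed, and smaller error classes may permit greater resistance. The loss of order $n^{-1/2}$ does not, however, come from heteroscedasticity alone. If the model has an intercept and $X\delta=(1,\dots,1)'$, the errors used to prove Theorem 2 are i.i.d. For fixed $p$ and designs in general position, (4.2) is therefore also the maximum for regions for the whole of $\beta_0$ under i.i.d. symmetric errors.

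Our constructions establish what is attainable, but they are not fast algorithms. Both (3.2) and (6.1) involve a search over subsets. The exact resistance of intervals for one coefficient in a degenerate design also remains open; Section 5.2 shows that the obvious extension of (1.1) fails there.

## APPENDIX

**Proofs.** The following lemma says that a new observation cannot extend two sufficiently overlapping aligned sets with two widely separated values.

**Lemma 1.** *Let $r,r'\in\mathbb R^n$ agree except possibly at coordinate $i$, and put $w=|r_i-r_i'|$. Let $G$ and $G'$ both contain $i$ and have at least $\nu$ other indices in common. If $\mu_G(r)\le w$ and $\mu_{G'}(r')\le w$, then it is impossible that $G$ is aligned for $r$ and $G'$ is aligned for $r'$.*

*Proof.* Suppose that both are aligned. Let $\delta_1$ and $\delta_2$ attain $\omega_1=\omega_G(r)$ and $\omega_2=\omega_{G'}(r')$. By (3.1),

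$$
(1+\kappa_G)\omega_1<w/2,\qquad(1+\kappa_{G'})\omega_2<w/2 .
\tag{A.1}
$$

At each common index $j\ne i$ we have $|x_j'(\delta_1-\delta_2)|\le\omega_1+\omega_2$. There are at least $\nu$ such indices. The definitions of $\kappa_G$ and $\kappa_{G'}$ therefore give

$$
|x_i'(\delta_1-\delta_2)|\le\min(\kappa_G,\kappa_{G'})(\omega_1+\omega_2).
$$

Hence $w\le\{1+\min(\kappa_G,\kappa_{G'})\}(\omega_1+\omega_2)$, which contradicts (A.1). $\square$

**Lemma 2.** *Let the error distribution belong to $\mathcal E_\epsilon$. Let $D$ be the least number of indices that must be removed from $\{1,\dots,n\}$ to leave a set aligned for $e$. Then $D$ is stochastically at least as large as $\min(B,d-B)$, where $B\sim\mathrm{Binomial}(d,(1-\epsilon)/2)$.*

*Proof.* *Step 1: representation of the errors.* Put $\pi=(1-\epsilon)/2$ and let $Q_i$ be the quantile function of $e_i$. Draw independent $V_i$, uniform on $(0,\pi)$, and set

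$$
e_i^-=Q_i(V_i),\qquad e_i^+=Q_i(1-V_i),\qquad w_i=e_i^+-e_i^- .
$$

By (2.2), $e_i^-\le0\le e_i^+$.

Independently, declare each index *fair* with probability $1-\epsilon$ and *frozen* otherwise. At a fair index, toss a fair coin to choose $e_i=e_i^-$ or $e_i=e_i^+$. At a frozen index, let $e_i=Q_i(W_i)$, with $W_i$ uniform on $(\pi,1-\pi)$. This produces the required joint distribution. In all cases $e_i^-\le e_i\le e_i^+$, so that

$$
|e_i|\le w_i .
\tag{A.2}
$$

*Step 2: order of exposure.* Order the indices by $w_i$, breaking ties by index. Let $J_0$ consist of the first $\nu-1$ of them. Among the remaining $d$ indices, let $k$ be the number of fair ones and $f=d-k$ the number of frozen ones. The ordering does not depend on which indices are fair, so $k\sim\mathrm{Binomial}(d,1-\epsilon)$.

List these $k$ fair indices as $i_1,\dots,i_k$, in increasing order of $w_i$. Condition on everything except their $k$ coin tosses. Let $N_j$ consist of $J_0$, the $f$ frozen indices outside $J_0$, and $i_1,\dots,i_j$. Thus $|N_j|=\nu-1+f+j$.

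Let $D_j$ be the least number of indices that must be removed from $N_j$ to leave an aligned set. It depends only on the first $j$ tosses. Since subsets of aligned sets are aligned,

$$
0\le D_0\le D_1\le\dots\le D_k=D .
$$

*Step 3: one toss.* We claim that, for $j<k$,

$$
D_j\le j\ \text{ and }\ 2D_j<f+j
\quad\Longrightarrow\quad
\text{some outcome of toss $j+1$ gives } D_{j+1}>D_j .
\tag{A.3}
$$

Suppose not, and write $i=i_{j+1}$. For the two outcomes there are then aligned sets $G,G'\subset N_{j+1}$, each omitting exactly $D_j$ indices. Both contain $i$, since otherwise $D_j-1$ removals would suffice in $N_j$. The number of other indices they share is at least

$$
|N_j|-2D_j=\nu-1+f+j-2D_j\ge\nu .
$$

By (A.2) and the ordering, all $\nu+j$ indices in $J_0\cup\{i_1,\dots,i_{j+1}\}$ carry errors of absolute value at most $w_i$, under either outcome. Since $D_j\le j$, each of $G$ and $G'$ contains at least $\nu$ of them. Hence $\mu_G$ and $\mu_{G'}$ are at most $w_i$. This contradicts Lemma 1 and proves (A.3).

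*Step 4: comparison with a reflected walk.* Define $H_0=0$ and continue as follows. If $2H_j=f+j$, put $H_{j+1}=H_j$. If $2H_j<f+j$, designate in advance one outcome of toss $j+1$. Put $H_{j+1}=H_j+1$ if that outcome occurs, and $H_{j+1}=H_j$ otherwise. Then $H_j\le j$ and $2H_j\le f+j$ for all $j$.

When $D_j=H_j$ and $2H_j<f+j$, we designate an outcome that increases $D_j$, which exists by (A.3). In the other cases the designation is arbitrary. By induction, $D_j\ge H_j$ for all $j$.

The process $f+j-2H_j$ starts at $f$. It moves from $0$ to $1$, and from a positive state it moves up or down by one with equal probability. It is thus distributed as the absolute value of a simple random walk started at $f$. Consequently $d-2H_k$ has the distribution of $|d-2B|$, where $B\sim\mathrm{Binomial}(k,1/2)$. That is, $H_k$ has the distribution of $\min(B,d-B)$.

Finally, averaging over $k\sim\mathrm{Binomial}(d,1-\epsilon)$ makes $B$ a $\mathrm{Binomial}(d,\pi)$ variable. $\square$

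*Proof of Theorem 1.* (a) Since $d(X)\ge d$, the $\nu$th smallest of the $|x_i'\delta|$ is positive for every $\delta\ne0$. Compactness of the unit sphere gives $\kappa<\infty$.

Let $G$ be a set of $n-m$ unaltered observations, and let $\beta\in C_m$. We have $\kappa_G\le\kappa$ and $\omega_G(y-X\beta)=\omega_G(y)\le\omega$. As $G$ is not aligned, $\mu_G(y-X\beta)\le2(1+\kappa)\omega$. Thus $|x_i'(\beta-b)|\le(3+2\kappa)\omega$ at $\nu$ original design points. The definition of $\kappa$ yields (4.1), which bounds $\beta$ because $X$ has full rank.

(b) Suppose that $\beta_0\notin C_m(\tilde X,\tilde y)$. Some set of $n-m$ observations is then aligned for $\tilde y-\tilde X\beta_0$. Remove from it the replaced observations. Alignment depends only on the observations in the set, so what remains is aligned for $e$ with the original design. Hence $D\le\ell+m$. By Lemma 2, this has probability at most

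$$
P[\min(B,d-B)\le\ell+m]=1-\Gamma(d,\ell+m,\epsilon).\qquad\square
$$

*Proof of Theorem 2.* We randomize the classical argument with two hyperplanes [Rousseeuw (1984)]. Take $\beta_0=0$ and

$$
e_i=\xi_i+t\,s_i\,x_i'\delta .
\tag{A.4}
$$

Here all variables are independent, $\xi_i$ is uniform on $[-1/2,1/2]$, and $s_i\in\{-1,1\}$ has $P(s_i=-1)=(1-\epsilon)/2$. These errors have the form stated in the theorem. For almost every $\xi$, there is a finite bound $M(\xi)$ on $|c'\beta|$ over all the regions obtained by changing at most $m$ responses of $(X,\xi)$.

Let $B$ count the indices with $x_i'\delta\ne0$ and $s_i=-1$. If $B\le\ell+m$, use the permitted replacements to reverse $\min(B,\ell)$ of these signs. The resulting responses differ from $\xi+tX\delta$ in at most $m$ places. By equivariance, every $\beta$ in the region satisfies $|c'\beta-tc'\delta|\le M(\xi)$. The region therefore excludes $0$ for all large $t$.

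If $B>\ell+m$ and $d-B\le\ell+m$, argue in the same way with $\xi-tX\delta$. Letting $t\to\infty$ through the integers, Fatou's lemma shows that the upper limit of the coverage is at most $P[\ell+m<B<d-\ell-m]$. $\square$

*Proof of Corollary 1.* Condition (1.1) implies $m<d$, so Theorem 1 gives sufficiency. For necessity, apply Theorem 2 with a vector $\delta$ attaining $d(X)$ and with $c=\delta$.

If $X$ is in general position, take the basis of $\mathbb R^p$ dual to $x_1,\dots,x_p$. Each of its vectors attains $d(X)$, and for any $c\ne0$ one of them has $c'\delta\ne0$. This gives necessity for intervals. For sufficiency, take the convex hull of $c'C_m$. $\square$

*Proof of Corollary 2.* The errors belong to $\mathcal E_\epsilon$ with $\epsilon=|1-2\tau|$, and the stated probability is unchanged when $\tau$ is replaced by $1-\tau$. Theorem 1 gives the lower bound.

For the upper bound, write $x_i=(1,z_i')'$. A facet of the convex hull of the $z_i$ contains exactly $p-1$ of them. It defines a vector $\delta$ such that $X\delta$ has $d$ positive coordinates and $p-1$ zeros; for $p=1$, take $\delta=1$. Use (A.4) with $P(s_i=-1)=\tau$ and with $\xi_i$ uniform on $[-\tau,1-\tau]$. For large $t$, each error has $\tau$-quantile zero. The proof of Theorem 2 now applies with $B\sim\mathrm{Binomial}(d,\tau)$. $\square$

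*Proof of Proposition 1.* Suppose that $Xu$ has no zero coordinate. For large $t$, the residual signs at $\beta=-tu$ equal $\operatorname{sign}(Xu)$. By changing $m$ responses we can produce any vector in $\{-1,1\}^n$ within Hamming distance $m$ of this one. Resistance implies that none of these vectors belongs to $\mathcal A$.

By Cover (1965), the number of vectors $\operatorname{sign}(Xu)$ in $\{-1,1\}^n$ is

$$
2\sum_{j\le p-1}\binom{n-1}{j}\ \ge\ \sum_{j\le p-1}\binom nj .
$$

Harper's (1966) theorem states that a subset of the cube with at least $\sum_{j\le k}\binom nj$ points has at least $\sum_{j\le k+m}\binom nj$ points within distance $m$. Under normal errors the signs at $\beta_0$ are uniform on the cube, and the result follows. $\square$

*Proof of Theorem 3.* Acceptance depends on $\beta$ only through $y-X\beta$, which gives equivariance.

(a) Condition on $|e_1|,\dots,|e_n|$. This determines whether $e$ is exceptional, and the errors remain independent and symmetric. If $e$ is exceptional, Theorem 1(b) gives conditional coverage at least $\Gamma(d,m,0)\ge1-\alpha$. Otherwise, (6.2) is a randomization test of conditional level at most $\alpha$.

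(b) Let $G$ consist of $n-m$ unaltered observations, and let $\kappa,\omega$ be as in Theorem 1. If $\mu_G(r)>3^n(1+\kappa)\omega$, then $r$ is exceptional and $G$ is aligned, so $\beta$ is rejected. An accepted $\beta$ therefore has bounded residuals at $p$ original observations, and is bounded.

(c) Write $\Delta=\beta-\beta_0$ and $g(\Delta)=P(|e|<|x'\Delta|)$. For suitable constants $K_1$ and $w>0$, the following three statements about the original data hold with probability tending to one.

1. All $|e_i|$ and $\|x_i\|$ are at most $n^{K_1}$, and every matrix formed by $p$ rows of $X$ has smallest singular value at least $n^{-K_1}$.
2. For every $\delta$, fewer than $(1/2-\eta)n/2$ indices satisfy $|e_i-x_i'\delta|\le w$.
3. For all $\Delta$ and $u$, the sum $\sum_i\operatorname{sign}(e_i-x_i'\Delta)\operatorname{sign}(x_i'u)$ is within $\frac12\sqrt n\log n$ of its expectation.

The upper bounds in statement 1 follow from the moment conditions. For the singular values, A2 shows that a row is within distance $t$ of the span of $p-1$ other rows with probability at most $K_0t^a$. There are at most $n^p$ such choices, and the smallest singular value is at least $p^{-1/2}$ times the least of these distances. Statements 2 and 3 follow from the bound on the density and from the $O_P(n^{-1/2})$ rate of uniform convergence over Vapnik–Chervonenkis classes [van der Vaart and Wellner (1996)].

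Work on this event, with $n$ so large that $m\ge\eta n$. Replace any $k\le\eta n$ observations.

We first show that all exceptional candidates are rejected. Any set $G$ of $n-m$ indices contains more than $(1/2-\eta)n$ unaltered observations. If $\omega_G(s\circ r)\le w$, there is a $\delta$ such that each of them satisfies $|e_i-x_i'(\Delta+s_i\delta)|\le w$. This contradicts statement 2, applied to $\Delta+\delta$ and $\Delta-\delta$.

Thus (6.1) forces $\mu_G(r)>3^nw$. Since $G$ contains at least $p$ unaltered observations, one of them has $|r_i|>3^nw$. By statement 1, for large $n$,

$$
r\text{ exceptional}\quad\Longrightarrow\quad\|\Delta\|\ge2^n .
\tag{A.5}
$$

On the other hand, (4.1) and statement 1 bound $\|\Delta\|$ on $C_m$ by a power of $n$. Hence no exceptional candidate is accepted.

Next consider (6.2). For any design there are at most $(2n+1)^p$ vectors $\operatorname{sign}(Xu)$. Hoeffding's inequality gives, for every $r$,

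$$
P^*[T(s\circ r)=\infty]\le(2n+1)^p\exp\{-(\log n)^2/2\}\to0 .
\tag{A.6}
$$

For large $n$, an accepted $\beta$ must therefore have $U(r)\le\sqrt n\log n$. By symmetry of the errors, the expectation in statement 3 equals $ng(\Delta)$ when $u=-\Delta$. The replacements change that sum by at most $2k$. It follows that

$$
g(\Delta)\le\frac{2k}n+\frac{2\log n}{\sqrt n}.
\tag{A.7}
$$

By A2, $g(\Delta)\to1$ as $\|\Delta\|\to\infty$. Since $2\eta<1$, (A.7) confines $\Delta$ to a fixed ball. By A1 and A2, $g(\Delta)\ge k_1\min(\|\Delta\|,1)$ for some $k_1>0$. Together with (A.7), this proves (c).

(d) Let $\mathcal B=\{\beta:\|\Delta\|\le n^{-1/3}\}$. By (c) and (A.5), with probability tending to one all accepted candidates lie in $\mathcal B$, and no candidate in $\mathcal B$ is exceptional. The estimates below are uniform on $\mathcal B$.

For fixed $t>0$, the Lipschitz property gives $n^{-1}\sum_i\rho_0(r_i/t)\to E\rho_0(e/t)$ in probability. Monotonicity and A3 then give $\sigma(r)\to\sigma_0$. Since $\psi$ and $\psi'$ are Lipschitz and compactly supported, and $E\|x\|^3<\infty$,

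$$
\frac{A(r)}n\to A_0,\qquad
\frac1n\sum_i\psi^2\Big(\frac{r_i}{\sigma(r)}\Big)x_ix_i'\to E[\psi^2(e/\sigma_0)xx']
\tag{A.8}
$$

in probability. A Taylor expansion, using $e_i=r_i+x_i'\Delta$ and holding the scale at $\sigma(r)$, yields

$$
\sum_i\psi\big(e_i/\sigma(r)\big)x_i=S(r)+A(r)\Delta+O_P(n^{1/3}).
$$

Consider the process $t\mapsto n^{-1/2}\sum_i\psi(e_i/t)x_i$. Its derivative has mean zero by symmetry, and has bounded second moment near $\sigma_0$. Its expected oscillation on $[\sigma_0-h,\sigma_0+h]$ is therefore $O(h)$. We may thus replace $\sigma(r)$ by $\sigma_0$ on the left, with an error $o_P(\sqrt n)$. This gives

$$
L(r)=c'(\tilde\beta_n-\beta)+o_P(n^{-1/2}).
\tag{A.9}
$$

Both $\sigma$ and $A$ are unchanged by reversing signs. Hence

$$
L(s\circ r)=\sum_is_i\,c'A(r)^{-1}x_i\,\psi\big(r_i/\sigma(r)\big).
$$

By (A.8) and the Berry–Esseen theorem, the $P^*$-distribution of $\sqrt nL(s\circ r)$ converges to $N(0,v^2)$. Together with (A.6) and (A.9), this shows that the left side of (6.2) equals

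$$
2\Phi\big(-\sqrt n\,|c'(\tilde\beta_n-\beta)|/v\big)+o_P(1)
$$

when $U(r)\le\sqrt n\log n$, and is $o(1)$ otherwise. So, for any $h>0$, all accepted candidates satisfy $\sqrt n|c'(\beta-\tilde\beta_n)|\le(z_{\alpha/2}+h)v$ with probability tending to one.

Conversely, for $0<h<z_{\alpha/2}$, consider the two candidates

$$
\beta=\tilde\beta_n\pm\frac{(z_{\alpha/2}-h)v}{\sqrt n}\,\frac{c}{\|c\|^2}.
$$

They have $\|\Delta\|=O_P(n^{-1/2})$. For every $u$, the expectation in statement 3 is at most $ng(\Delta)\le2K_0n\|\Delta\|E\|x\|$. Hence $U(r)\le\sqrt n\log n$ with probability tending to one, and both candidates are accepted. Since $h$ is arbitrary, (d) follows. $\square$
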